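# $\mathcal N$-WL ON SPARSE GRAPHS: SMALL SUBGRAPHS CAPTURE HIGHER-ORDER GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Neighbourhood Weisfeiler-Lehman ($\mathcal N$-WL) hierarchy refines node colours by counting subgraphs of order $t$ within $d$ hops. It was proposed as a replacement for the $k$-WL hierarchy, and the two are incomparable in general. We show that on sparse graphs $\mathcal N$-WL subsumes every higher-order computation of fixed depth. On any class of bounded expansion, such as the planar graphs, and for all $k$ and $L$, one fixed level of $\mathcal N$-WL determines the node-level output of $L$ rounds of $k$-WL within $\log_2 n+O(1)$ rounds. No degree bound is assumed. On nowhere dense classes, it suffices that $t$ is polynomial in a weak colouring number. Both the logarithm and the polynomial are necessary, and no fixed level works on a subgraph-closed class that is not nowhere dense. We deduce that a fixed level identifies every graph of a subgraph-closed class exactly when the class has bounded cycle lengths.

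## 1 INTRODUCTION

Wang et al. (2023) argue that the $k$-WL hierarchy is a poor measure for Graph Neural Networks (GNNs), because it colours tuples and is not local. Their alternative, $\mathcal N(t,d)$-WL, colours only nodes. Each node aggregates the induced subgraphs of order $t$ in its $d$-hop neighbourhood. They show that the lowest level equals 1-WL and that a higher level is incomparable with 3-WL.

A hierarchy can measure a model only if the model lies below one of its levels. This raises a question: *on which graphs does every higher-order GNN of fixed depth lie below some level of $\mathcal N$-WL?*

For bounded degree the answer is immediate, since a whole neighbourhood fits into one subgraph. High degrees create a real obstacle. A higher-order GNN can apply an arbitrary function to the number of common neighbours of two nodes. Small subgraphs reveal only the first few moments of such numbers, and $\mathcal N$-WL has no state in which to store information about a pair.

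Iteration overcomes this obstacle on sparse graphs. The proof has three steps. (1) In logarithmically many rounds, the algorithm discovers a layering of the graph that gives each node a small set of *anchors*. (2) Any two nodes are locally separated by a few common anchors. Consequently, once the colours of some nodes are known, only a few relations between them remain possible. (3) Every function on a small set is a polynomial of low degree, and a polynomial in subgraph counts is a linear combination of counts of larger subgraphs.

**Table 1:** Worst-case resources for $\mathcal N$-WL to subsume a fixed number of rounds of $k$-WL. The radius $d$ is constant in all upper bounds.

| Graph class | Order $t$ | Rounds | Source |
|---|---|---|---|
| Bounded degree | $O(1)$ | 1 | Hanf locality |
| Planar; bounded expansion | $O(1)$ | $\Theta(\log n)$ | Theorems 3.2, 4.1 |
| Nowhere dense | $\mathrm{wcol}^{\Theta(1)}\le n^{o(1)}$ | $O(\log n)$ | Theorems 3.2, 4.2 |
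| Any other subgraph-closed class | no constant suffices | any number | Theorem 4.3 |

**Contributions.**

- We prove that $\mathcal N$-WL subsumes fixed-depth $k$-WL on sparse graphs (Theorem 3.2). On classes of bounded expansion it also subsumes arbitrarily deep stacks of such computations that pass only node features to each other (Corollary 3.3).
- We characterise the subgraph-closed classes on which a fixed level is a complete isomorphism test (Theorem 3.4).
- We prove lower bounds on the number of rounds and the order of the subgraphs, and show that sparsity is needed (Theorems 4.1–4.3).

## 2 RELATED WORK

**Subgraphs in GNNs.** Barceló et al. (2021) and Papp & Wattenhofer (2022) compare subgraph counts with $k$-WL on general graphs. Luo & Virtema (2026) study refinement by arbitrary templates. Schönherr et al. (2026) relate networks that aggregate over homomorphisms to logics, with an exact characterisation at bounded degree. Chen et al. (2025) prove completeness on graphs with short cycles under a separability assumption. Their test is given the isomorphism type of an entire neighbourhood, whereas Theorem 3.4 uses only subgraphs of bounded order.

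**Logic on sparse graphs.** At bounded degree, Hanf locality reduces counting logic of bounded rank to counts of neighbourhoods (see Kuske & Schweikardt, 2017). For bounded expansion, Dvořák et al. (2013) eliminate quantifiers using auxiliary colourings and functions. These are not isomorphism-invariant, so a refinement algorithm cannot use them. Our main theorem is an invariant counterpart of these results that needs nothing beyond node colours.

**Borrowed techniques.** Our layering follows the peeling procedure of Pilipczuk et al. (2018a), which builds on Barenboim & Elkin (2010). Its analysis follows Dvořák (2013). Lemma 1 is a counting version of a familiar composition principle (compare Pilipczuk et al., 2018b). Recovering a small set from its moments is the idea behind Prony's method. The lower bounds use Prouhet–Tarry–Escott sets and the parity gadget of Cai et al. (1992).

## 3 NEIGHBOURHOOD WL ON SPARSE GRAPHS

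Graphs are finite and simple, and carry an arbitrary initial node colouring $\chi_0$. Membership in a graph class does not depend on the colouring. We write $N_d(u)$ for the set of nodes at distance at most $d$ from $u$, including $u$. All proofs are in Appendix A.

### 3.1 Two Measures of Expressivity

**Neighbourhood WL.** The algorithm $\mathcal N(t,d)$-WL computes

$$\chi_{\ell+1}(u)=\Big(\chi_\ell(u),\ \{\!\{[S]_{u,\ell}: S\subseteq N_d(u),\ |S|\le t\}\!\}\Big).\tag{1}$$

Here $[S]_{u,\ell}$ is the isomorphism type of the subgraph induced by $S$, with each node $v$ labelled by $(\chi_\ell(v),\mathrm{dist}(u,v))$. We write $G\equiv_\ell H$ if $G$ and $H$ have the same multiset of colours $\chi_\ell$.

Wang et al. leave a choice of positional type, and Equation 1 records positions node by node. Our upper bounds use only connected sets $S$ that contain $u$, with $u$ marked. Our lower bounds hold for Equation 1 in full, and hence for every coarser choice.

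**Higher-order computations.** The *rank-0 type* $\mathrm{tp}_0(\bar x)$ of a tuple of nodes records its initial colours, equalities and adjacencies. Higher ranks are defined by

$$\mathrm{tp}_{j+1}(\bar x)=\{\!\{\mathrm{tp}_j(\bar xy):y\in V\}\!\}.$$

These are the types of first-order logic with counting quantifiers. By induction on $L$, the colour of a $k$-tuple after $L$ rounds of $k$-WL, in either the ordinary or the folklore version, is determined by its rank-$L$ type. Pooling onto the first node gives a function of that node's type of rank $L+k-1$. The same holds for $L$-layer GNNs bounded by these tests.

**Definition 3.1.** $\mathcal N(t,d)$-WL *captures rank $q$ on $G$ in $\ell$ rounds* if, for every graph $H$ with $G\equiv_\ell H$, any two nodes of $V(G)\cup V(H)$ with the same colour $\chi_\ell$ have the same rank-$q$ type in their own graphs.

Taking $H=G$ gives a node-level guarantee. The definition also ensures that $G$ is distinguished from every graph with a different multiset of rank-$q$ types, whether or not that graph is sparse.

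**Sparsity.** Given a linear order on the nodes, $z$ is *weakly $r$-reachable* from $x$ if $z$ is the least node on some $x$–$z$ path of length at most $r$. The *weak colouring number* $\mathrm{wcol}_r(G)$ is the least $w$ such that, in some order, each node weakly $r$-reaches at most $w$ nodes. A graph is *$(r,p)$-free* if it has no subgraph obtained from $K_{p,p}$ by replacing the edges with internally disjoint paths of length at most $r$.

A class has *bounded expansion* if each $\mathrm{wcol}_r$ is bounded on it (Zhu, 2009). It is *nowhere dense* if for each $r$ there is a $p$ such that all its members are $(r,p)$-free. We use three standard facts (Nešetřil & Ossona de Mendez, 2012). Classes that exclude a minor have bounded expansion. Classes of bounded expansion are nowhere dense. On a nowhere dense class, $\mathrm{wcol}_r\le n^{o(1)}$ for each $r$.

### 3.2 Connections to the $k$-WL Hierarchy

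**Theorem 3.2.** *Let $p,q\ge1$ and $r=2^q$. There is a constant $c=c(p,q)$ with the following property. Let $G$ be an $(r,p)$-free graph with $n$ nodes and $\mathrm{wcol}_r(G)\le w$, where $w\ge2$. Then $\mathcal N(t,d)$-WL captures rank $q$ on $G$ in $\ell$ rounds whenever*

$$t\ge w^c,\qquad d\ge c,\qquad \ell\ge\log_2n+c.$$

*In particular, constant $t$ and $d$ suffice on every class of bounded expansion. Order $t=n^{o(1)}$ and constant $d$ suffice on every nowhere dense class.*

The theorem allows arbitrary initial colours, so it extends to iterated computations. Let *rank-$q$ refinement* be the algorithm that repeatedly recolours each node by its rank-$q$ type in the currently coloured graph. It bounds networks of any depth that alternate higher-order blocks of rank at most $q$ with pooling to nodes.

**Corollary 3.3.** *Let $\mathcal C$ have bounded expansion. For every $q$ there are $t,d$ such that $\mathcal N(t,d)$-WL distinguishes each $G\in\mathcal C$ from every graph that rank-$q$ refinement distinguishes from $G$. Conversely, on all graphs, rank-$(t+d)$ refinement is at least as expressive as $\mathcal N(t,d)$-WL.*

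On these classes, therefore, counting small subgraphs is as strong as any node-refinement rule of bounded rank.

### 3.3 Completeness

An algorithm *identifies* $G$ if it distinguishes $G$ from every non-isomorphic graph.

**Theorem 3.4.** *Let $\mathcal C$ be closed under subgraphs. Some fixed level $\mathcal N(t,d)$-WL identifies every graph in $\mathcal C$ if and only if the cycles in members of $\mathcal C$ have bounded length.*

These graphs may have arbitrarily large degrees and arbitrarily large 2-connected blocks. They include every class of bounded treedepth.

## 4 LIMITS OF THE HIERARCHY

Two graphs *differ at rank $q$* if their multisets of rank-$q$ node types differ. Graphs that differ at rank 2 are distinguished by two rounds of folklore 2-WL. All examples in this section are uncoloured.

**Rounds.** The logarithm in Theorem 3.2 is needed even on planar graphs.

**Theorem 4.1.** *For all $t,d$ there is an $\varepsilon>0$ with the following property. For infinitely many $n$, two $n$-node graphs of treewidth 2 differ at rank 2 but are not distinguished by $\mathcal N(t,d)$-WL within $\varepsilon\log n$ rounds.*

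**Order.** Constant order does not extend to all nowhere dense classes.

**Theorem 4.2.** *There is a nowhere dense class of $(4,3)$-free graphs with the following property. For all $t\ge2$ and $d\ge1$, it contains two graphs with $\mathrm{wcol}_4\le t^{O(d)}$ that differ at rank 2 and are never distinguished by $\mathcal N(t,d)$-WL.*

For constant $d$, the order in Theorem 3.2 must therefore be $w^{\Omega(1)}$.

**Density.** Beyond nowhere dense classes, failure is the rule.

**Theorem 4.3.** *Let $\mathcal C$ be closed under subgraphs and not nowhere dense. There is a $q$ such that, for all $t,d$, two graphs in $\mathcal C$ differ at rank $q$ and are never distinguished by $\mathcal N(t,d)$-WL.*

This applies to the 2-degenerate graphs, so small average degree is not enough.

## 5 CONCLUSIONS

On planar graphs, and on every class of bounded expansion, each fixed-depth higher-order GNN lies below a level of $\mathcal N$-WL. States on tuples can be exchanged for states on nodes at the price of logarithmic depth, and this price is unavoidable. On subgraph-closed classes that are not nowhere dense, no such exchange is possible.

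## A PROOFS OF THEOREMS

### A.1 Proofs for Sparse Graphs (Theorem 3.2 and Corollary 3.3)

We use two elementary properties of types, both proved by induction on $j$. First, $\mathrm{tp}_j(\bar x)$ determines the types of rank at most $j$ of all tuples formed from entries of $\bar x$. Second, it determines whether two entries are joined by a path of length at most $2^j$ that avoids specified entries. For the second property, quantify over the midpoint.

**Lemma 1.** *Suppose that every path of length at most $2^j$ from $\bar a$ to $\bar b$ contains an entry of $\bar s$. Then $\mathrm{tp}_j(\bar s\bar a\bar b)$ is determined by $\mathrm{tp}_j(\bar s\bar a)$ and $\mathrm{tp}_j(\bar s\bar b)$, by a rule that does not depend on the graph.*

*Proof.* Let $j=0$. An entry of $\bar a$ and an entry of $\bar b$ are distinct and non-adjacent unless one of them is in $\bar s$. In that case their relation is given.

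For rank $j+1$, call $y$ *near* $\bar a$ if a path of length at most $2^j$ avoiding $\bar s$ joins $y$ to $\bar a$. Define near $\bar b$ likewise. No node is near both.

If $y$ is near $\bar a$, the induction hypothesis applies to $\bar ay$ and $\bar b$. It gives $\mathrm{tp}_j(\bar s\bar a\bar by)$ from $\mathrm{tp}_j(\bar s\bar ay)$ and $\mathrm{tp}_j(\bar s\bar b)$. Nearness is visible in $\mathrm{tp}_j(\bar s\bar ay)$, so the given types determine the contribution of all these nodes. Nodes near $\bar b$ are symmetric.

If $y$ is near neither, apply the hypothesis to $y$ and $\bar a\bar b$. It gives $\mathrm{tp}_j(\bar s\bar a\bar by)$ from $\mathrm{tp}_j(\bar sy)$ and $\mathrm{tp}_j(\bar s\bar a\bar b)$, and the latter is known by induction. The multiset of $\mathrm{tp}_j(\bar sy)$ over these nodes is obtained from $\mathrm{tp}_{j+1}(\bar s)$ by subtracting the two near parts. ∎

**Conventions.** Fix $G$ as in Theorem 3.2 and $H$ with $G\equiv_\ell H$. Every tuple lies entirely in $G$ or entirely in $H$, and functions are defined on the tuples of both graphs. Put $\ell_0=\lfloor\log_2n\rfloor+1$.

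All implied constants depend only on $p$ and $q$. In particular, they do not depend on $G,H,w,t,d$ or $\ell$. We choose $c$ last, larger than all of them. A *late colour* is a colour $\chi_{\ell_0+O(1)}$. Statements about late colours remain true at later rounds, and $G$ and $H$ have the same multiset of late colours.

A *pattern* is a graph $F$ with roots $z_1,\dots,z_k$, possibly repeated, and a list of allowed colours at each node. Its *radius* is the largest distance from a node to the set of roots. Let $\hom(F;\bar x)$ count the homomorphisms that respect the lists and send each $z_i$ to $x_i$.

A family of functions of $O(1)$ variables is *expressible* if each member is a real linear combination of functions $\hom(F;\cdot)$, with the same coefficients on $G$ and $H$. The patterns must use late colours, have $w^{O(1)}$ nodes and have radius $O(1)$. The number of terms is unrestricted. Adjacency, equality and all functions of late colours are expressible.

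**Lemma 2.**

(a) *An expressible function of one node is determined by a late colour of that node.*

(b) *Polynomials of degree $w^{O(1)}$ in the members of an expressible family form an expressible family.*

(c) *If $f(\bar x,y)$ is expressible and $\bar x$ is nonempty, then $\sum_yf(\bar x,y)$ is expressible.*

*Proof.* (a) The image of a homomorphism rooted at $u$ is a connected set $S$ with $u\in S\subseteq N_d(u)$ and $|S|\le t$. The number of homomorphisms with image exactly $S$ depends only on the labelled type of $S$. One further round of Equation 1 therefore determines the count.

(b) Unused variables can be added as isolated roots. To multiply two counts, glue the patterns along corresponding roots and intersect their lists. If a loop arises, the product is zero. The number of nodes is at most the sum for the two patterns, and the radius is at most the maximum.

(c) Stop treating $y$ as a root. If its component contains no other root, that component contributes a constant factor. By (a), this factor is the same in $G$ and $H$. Otherwise let $\rho$ be the old radius. On a path from $y$ to another root, consider the first node within distance $\rho$ of another root. It is $y$, or its predecessor is within distance $\rho$ of $y$. Hence $y$ is within $2\rho+1$ of another root, and the new radius is at most $3\rho+1$. ∎

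An *$m$-fan* from $v$ to a set $X$ consists of $m$ paths from $v$ to $X$, of lengths between $1$ and $r$, that pairwise share only $v$. Define

$$U_0=V(G)\cup V(H),\qquad U_{i+1}=\{v\in U_i:\text{there is a }3w\text{-fan from }v\text{ to }U_i\}.$$

**Lemma 3.** *The colour $\chi_i$ determines membership in $U_i$, and $U_{\ell_0}=\emptyset$.*

*Proof.* A $3w$-fan from $v$ has at most $3wr+1$ nodes, all in $N_r(v)$. The first claim follows by induction.

Order $G$ so as to witness $\mathrm{wcol}_r(G)\le w$. Take $v\in U_{i+1}\cap V(G)$ and its fan. The least node of each path is weakly reachable from $v$, and those least nodes other than $v$ are distinct. So $v$ is least on at least $2w$ of the paths, and is weakly reachable from their ends, which lie in $U_i$. Counting these pairs gives

$$2w\,|U_{i+1}\cap V(G)|\le w\,|U_i\cap V(G)|.$$

Thus $U_{\ell_0}$ misses $G$. It is a union of colour classes, so it also misses $H$. ∎

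The *height* of $v$ is the largest $i$ with $v\in U_i$. Let $W(x)$ be the set of nodes $z$ joined to $x$ by a path of length at most $r$ on which no node is higher than $z$. In particular, $x\in W(x)$. The *anchors* of $x$ are

$$\mathrm{An}(x)=W(x)\cup\{s:\text{there is a }p\text{-fan from }s\text{ to }W(x)\}.$$

**Lemma 4.**

(a) *There is an expressible function $a(x,s)\ge0$ that is positive exactly when $s\in\mathrm{An}(x)$.*

(b) *For $x\in V(G)$, we have $|\mathrm{An}(x)|\le w^{O(1)}$.*

(c) *For any $x,y$ in the same graph, some set of at most $(pr)^r$ nodes of $\mathrm{An}(x)\cap\mathrm{An}(y)$ meets every $x$–$y$ path of length at most $r$. The set may contain $x$ or $y$.*

*Proof.* (a) Let $b(x,z)$ count the walks of length at most $r$ from $x$ to $z$ on which no node is higher than $z$. By Lemma 3, this is a sum of counts of path patterns. It is positive exactly when $z\in W(x)$. Put

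$$a(x,s)=b(x,s)+\sum\prod_{i=1}^pb(x,z_i),$$

where the sum is over all ordered $p$-fans from $s$, and $z_1,\dots,z_p$ are their ends. For each choice of path lengths, being a fan is a product of $O(1)$ adjacency and inequality conditions. Lemma 2 shows that $a$ is expressible.

(b) Let $R(v)$ be the set of nodes $z\ne v$, at least as high as $v$, that are reached from $v$ by a path of length at most $r$ whose interior is lower than $v$. Run a breadth-first search from $v$ that expands only $v$ and lower nodes, and keep the tree paths to $R(v)$. This tree has depth at most $r$, and its leaves are the nodes of $R(v)$. An inner node of height $i$ with $m$ children has an $m$-fan to leaves, all of which lie in $U_i$. Hence $m<3w$, and $|R(v)|\le(3w)^r$.

Cut a path witnessing $z\in W(x)$ at each node that is at least as high as all earlier nodes. There are at most $r$ pieces, each leading from some $v$ into $R(v)$. Thus $|W(x)|\le(1+(3w)^r)^r$.

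It remains to show that each $p$-set $Z\subseteq W(x)$ is the set of ends of a $p$-fan from only $O(1)$ centres. Choose one fan for each centre. Each has at most $pr+1$ nodes, so a node set is chosen at most $pr+1$ times. If there are enough centres, the Erdős–Rado sunflower lemma gives any prescribed number of fans whose node sets pairwise intersect in one set $K\supseteq Z$.

Discard the at most $pr+1$ fans centred in $K$. In the others, cut each path at its first node in $K$. With enough fans, $p$ of them now end in the same $p$-subset of $K$. They form a subdivided $K_{p,p}$ with paths of length at most $r$, a contradiction.

(c) Let $X=W(x)\cap W(y)$. A highest node of any $x$–$y$ path of length at most $r$ lies in $X$. Let $X^*$ consist of $X$ and all nodes with a $p$-fan to $X$. Then $X^*\subseteq\mathrm{An}(x)\cap\mathrm{An}(y)$.

For each $v$ and $j\le r$, we construct $S_j(v)\subseteq X^*$ of size at most $(pr)^j$ that meets every path of length at most $j$ from $v$ to $X$. If $v\in X^*$, take $\{v\}$. Otherwise put $S_0(v)=\emptyset$ and choose a maximal fan from $v$ to $X$. It has fewer than $p$ paths, so the set $T$ of its nodes other than $v$ has size at most $pr$. By maximality, every path of length at most $r$ from $v$ to $X$ meets $T$. We may therefore take $S_j(v)=\bigcup_{u\in T}S_{j-1}(u)$. The set $S_r(x)$ proves the claim. ∎

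**Lemma 5.** *For $j\le q$ and $k=O(1)$, the indicator functions of the rank-$j$ types of $k$-tuples form an expressible family.*

*Proof.* We use induction on $j$. For $j=0$, the indicators are products of adjacency, equality and colour conditions and their complements. The step from $j$ to $j+1\le q$ uses the hypothesis for boundedly many arities, so all constants stay bounded.

For an $m$-tuple $\bar z$ with $m=O(1)$, let

$$f(\bar z)=\big(\,|\{y:\mathrm{tp}_j(\bar zy)=\tau\}|\,\big)_\tau,$$

where $\tau$ ranges over the types realised in $G$ or $H$. This vector encodes $\mathrm{tp}_{j+1}(\bar z)$ exactly. Its coordinates form an expressible family, by the hypothesis and Lemma 2(c). Put $\mathrm{An}^0(x)=\{x\}$ and $\mathrm{An}^{e+1}(x)=\bigcup_{s\in\mathrm{An}^e(x)}\mathrm{An}(s)$. These sets increase with $e$.

**Claim.** *Let $h,m,e=O(1)$. For a suitable late colouring and any colours $\gamma_1,\dots,\gamma_h$, consider all $m$-tuples contained in $\mathrm{An}^e(x_1)\cup\dots\cup\mathrm{An}^e(x_h)$ for some nodes $x_i$ of colours $\gamma_i$. Together, these tuples have only $w^{O(1)}$ types of rank $j+1$.*

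First let $h=1$, and write $\mathrm{Val}(x)=\{f(\bar z):\bar z\in\mathrm{An}^e(x)^m\}$. For $x\in V(G)$, this set has size $w^{O(1)}$ by Lemma 4(b). Let $a^e$ be the $e$-th matrix power of $a$, and define

$$\Phi_x(x')=\sum_{\bar z}\ \prod_{i=1}^ma^e(x',z_i)\prod_{\alpha\in\mathrm{Val}(x)}\|f(\bar z)-\alpha\|^2 .$$

By Lemma 2, the functions $\Phi_x$ with $x\in V(G)$ form an expressible family. So one late colouring determines them all. Since $\Phi_x(x)=0$, we have $\Phi_x(x')=0$ for every $x'$ with the colour of $x$. All summands are nonnegative, and hence $\mathrm{Val}(x')\subseteq\mathrm{Val}(x)$. Every colour of $H$ occurs in $G$, so the case $h=1$ follows.

Now let $h>1$. Split the tuple, in one of $2^m$ ways, into a part $\bar a$ in $\mathrm{An}^e(x_1)$ and a part $\bar b$ in the other sets. Apply Lemma 4(c) to each entry of $\bar a$ paired with each entry of $\bar b$, and let $\bar s$ list the union of the resulting sets. Then $\bar s$ has length $O(1)$, and

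$$\bar s\bar a\subseteq\mathrm{An}^{e+1}(x_1),\qquad \bar s\bar b\subseteq\bigcup_{i>1}\mathrm{An}^{e+1}(x_i).$$

By induction on $h$, each of these two tuples has $w^{O(1)}$ possible types. Since $2^{j+1}\le r$, Lemma 1 shows that their types determine the type of $\bar a\bar b$. This proves the claim.

Apply the claim with $e=0$ and $h=m=k$. On the $k$-tuples with given late colours $\bar\gamma$, the vector $f$ takes values in a set $Y_{\bar\gamma}$ of size $w^{O(1)}$. For $\alpha\in Y_{\bar\gamma}$, the indicator of having colours $\bar\gamma$ and value $\alpha$ is

$$\prod_{i=1}^k[x_i\text{ has colour }\gamma_i]\prod_{\beta\in Y_{\bar\gamma}\setminus\{\alpha\}}\frac{\|f(\bar x)-\beta\|^2}{\|\alpha-\beta\|^2}.$$

These functions are expressible by Lemma 2(b). Summing over $\bar\gamma$ completes the induction. ∎

*Proof of Theorem 3.2.* Apply Lemma 5 with $j=q$ and $k=1$, followed by Lemma 2(a). ∎

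*Proof of Corollary 3.3.* Take $t,d$ from Theorem 3.2, and suppose that $\mathcal N(t,d)$-WL never distinguishes $G\in\mathcal C$ from $H$. Run it until the partition of $V(G)\cup V(H)$ is stable, and use the resulting colouring $\chi$ as a new initial colouring. Further rounds split no class. Theorem 3.2 therefore gives:

$(*)$ *The graphs $G$ and $H$ have the same multiset of colours $\chi$, and nodes of equal colour have equal rank-$q$ types in the $\chi$-coloured graphs.*

By induction, every colouring produced by rank-$q$ refinement is a function of $\chi$. That algorithm therefore does not distinguish $G$ from $H$.

Conversely, $\mathrm{tp}_d(u\bar v)$ in the currently coloured graph determines the labelled type of the set listed by $\bar v$, and whether that set lies in $N_d(u)$. Hence $\mathrm{tp}_{t+d}(u)$ determines the update in Equation 1. ∎

### A.2 Proofs for Completeness (Theorem 3.4)

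Fix $h$, and call a connected graph *short* if it has no path with more than $h$ nodes. The next lemma is standard for bounded treedepth (compare Grohe, 2020).

**Lemma 6.** *There is $q_0=q_0(h)\ge h$ with the following property. Let $C$ be the component of $v$ after deleting $\bar x$. Then $\mathrm{tp}_{q_0}(\bar xv)$ determines whether $C$ is short. If it is, the type also determines the coloured graph induced on $C\cup\bar x$, up to isomorphism fixing $\bar x$.*

*Proof.* The component $C$ fails to be short exactly when it has a path on $h+1$ nodes, all within distance $h$ of $v$ in $C$. Types of bounded rank detect this. They also detect membership in a short $C$.

A depth-first search tree shows that a short $C$ has treedepth at most $h$. That is, it can be erased in $h$ steps, each deleting one node from every remaining component. We induct on this number.

Suppose that $\bar x'v'$, with component $C'$, has the same type as $\bar xv$ at a sufficiently high rank. Let $z$ be the first node deleted from $C$, and choose $z'\in C'$ so that $\bar xvz$ and $\bar x'v'z'$ have the same type at one rank less. At one rank less again, there is a bijection $y\mapsto y'$ from $C-z$ to $C'-z'$ such that $\bar xzy$ and $\bar x'z'y'$ have equal types. By induction, the components of $y$ and $y'$ are isomorphic over $\bar xz$ and $\bar x'z'$. Each isomorphism type of component thus covers equally many nodes on both sides, and so occurs equally often. These isomorphisms combine into the required one. ∎

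*Proof of Theorem 3.4.* If the cycle lengths are unbounded, then for every $d$ the class contains a cycle of length at least $4d+4$. Compare it with two disjoint cycles of the same total length, each of length at least $2d+2$. All $d$-hop neighbourhoods are identical paths, so no order $t$ distinguishes these graphs.

Now suppose that all cycles have length at most $\kappa$. The class excludes a minor and so has bounded expansion. A 2-connected graph with a path of length $\lambda$ has a cycle of length at least $\sqrt\lambda$ (Dirac, 1952). Hence all blocks are short for $h=\kappa^2+2$.

Take the level from Corollary 3.3 for $q=q_0+2$. It suffices to show that $(*)$ implies a colour-preserving isomorphism whenever all blocks of $G$ are short. We induct on $|V(G)|$, the empty case being trivial. Deleting a union of colour classes preserves these hypotheses.

Suppose that $G$ has a short component. By Lemma 6, the nodes of short components form a union of colour classes, and each isomorphism type of short component occurs equally often in $G$ and $H$. Delete them and apply induction.

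Otherwise, define an *end at $x$* to be a short component $C$ of the graph minus $x$ such that $C\cup\{x\}$ induces an edge or a 2-connected graph, and $x$ has a neighbour outside $C$. A leaf block of $G$ provides an end. In either graph, ends are pairwise disjoint and contain no cut node, while their attachment nodes are cut nodes.

By Lemma 6, the colour of a node determines whether it lies in an end. It also determines the multiset of isomorphism types of the ends at that node: count the nodes in ends of each type and divide by the size. Delete all ends. Induction gives a colour-preserving isomorphism of what remains, and this extends over the ends at each node. ∎

### A.3 Proofs for Rounds and Order (Theorems 4.1 and 4.2)

Fix $t,d$. Put $D_0=0$, $D_j=t(D_{j-1}+1)$, $D=D_d+1$ and $M=(D+2)^4$. The subsets of $\{3,\dots,M+2\}$ have at most $(M+2)^{(D+1)^2}<2^M$ distinct vectors of power sums with exponents $0,\dots,D$. Take two subsets with the same vector and remove their intersection. This gives disjoint nonempty sets $A,B$ with

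$$\sum_{m\in A}P(m)=\sum_{m\in B}P(m)\quad\text{for every polynomial }P\text{ of degree at most }D.\tag{2}$$

A *block tree* is a connected graph whose blocks are copies of $K_{2,m}$ with $m\in A\cup B$. Each block has two *poles* and $m$ *middles*. The *load* of a node is the multiset of pairs ($m$, role) over the blocks containing it. For $X\in\{A,B\}$, let $L_X$ contain two copies of ($m$, pole) and $m$ copies of ($m$, middle) for each $m\in X$. A node is *balanced* if its load is $2L_A$, $L_A+L_B$ or $2L_B$.

**Lemma 7.** *The multiset of distance-labelled induced subgraphs of $N_d(u)$ with at most $t$ nodes is the same for all nodes $u$ of block trees such that all of $N_d(u)$ is balanced.*

*Proof.* For a rooted graph $R$, let $\Pi_j(R)$ be a vector indexed by the connected graphs $F$ with at most $t$ nodes, labelled from $\{1,\dots,j\}$. The entry at $F$ counts the homomorphisms to $R$ that send each node labelled $i$ to distance $i$ from the root.

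This vector is additive when graphs are glued at their roots. If we allow label $0$ and disconnected $F$, the count is either zero or a product of at most $t$ entries of $\Pi_j(R)$, in a way that depends only on $F$.

A *branch* at $u$ is a block $K$ containing $u$, together with the graphs $R_v$ hanging from the other nodes $v$ of $K$. We claim that there are vectors of polynomials $P_j^{\rm pole},P_j^{\rm mid}$ of degree at most $D_j$ with the following property. If the non-root nodes of a branch within distance $j$ of its root are balanced, then its vector $\Pi_j$ is $P_j^{\rm role}(m)$. Here $K=K_{2,m}$, and the role is that of the root.

Given the claim for some $j\le d$, Equation 2 applies to $2P_j^{\rm pole}(m)+mP_j^{\rm mid}(m)$. The sum of $P_j^{\rm role}(m)$ over any balanced load is therefore one fixed vector $\Sigma_j$.

The claim is vacuous for $j=0$. For the inductive step, let $v\in K-u$ have distance $\delta\le j$ from $u$. Additivity gives

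$$\Pi_{j-\delta}(R_v)=\Sigma_{j-\delta}-P_{j-\delta}^{\,\text{role of }v}(m).$$

Classify the homomorphisms from $F$ by the map $\psi:V(F)\to K-u$ that records which $R_v$ contains each image. An edge between different fibres of $\psi$ must map to an edge of $K$, and the labels decide whether this happens. For fixed $\psi$, the count is thus zero or a product of at most $t$ entries of the displayed vectors. It has degree at most $tD_{j-1}$ in $m$.

Group the maps $\psi$ up to permutations of the middles in $K-u$. The size of each group is a falling factorial in $m$ or $m-1$, of degree at most $t$. This proves the claim.

It follows that the whole block tree, rooted at $u$, has $\Pi_d=\Sigma_d$. Labelled homomorphism counts from all graphs with at most $t$ nodes determine the labelled induced subgraph counts, by Möbius inversion. ∎

*Proof of Theorem 4.1.* Fix $\ell\ge1$. For $X\in\{A,B\}$, grow a block tree $T_X$ from a root of load $L_X$. Attach new blocks until every other node within distance $2\ell d$ of the root has load $L_A+L_B$. Write $\vee$ for gluing at the roots, call the glued nodes *centres*, and put

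$$G=(T_A\vee T_A)\sqcup(T_B\vee T_B),\qquad H=(T_A\vee T_B)\sqcup(T_A\vee T_B).$$

Both graphs have treewidth 2 and the same order $n$, with $\ell\le n\le2^{O_{t,d}(\ell)}$.

Fix $m\in A$. Since $m\ge3$, two distinct nodes have exactly $m$ common neighbours if and only if they are the poles of a block $K_{2,m}$. One centre of $G$ has four such partners, while every node of $H$ has at most two. The graphs therefore differ at rank 2.

Match the centres of $G$ with those of $H$, and match the other nodes through the copies of $T_A$ and $T_B$. A node farther than $\ell d$ from the centres has the same rooted $\ell d$-hop neighbourhood as its partner, and hence the same colour $\chi_\ell$. For every other node, this neighbourhood is balanced. By Lemma 7 and induction on $i$, all nodes with a balanced $id$-hop neighbourhood share one colour $\chi_i$. Thus $G\equiv_\ell H$. ∎

*Proof of Theorem 4.2.* For $X\in\{A,B\}$, form a multigraph with one node $o$ and two further nodes for each $m\in X$. Join each of these two nodes to $o$ by two edges labelled "pole" and $m$ edges labelled "middle". Every finite multigraph has finite covers of arbitrarily large girth, because free groups are residually finite. Put $\rho=t+d+12$ and take a cover of girth greater than $4\rho+4$.

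Let $G_X$ have the lifts of $o$ as its nodes. For each other node of the cover, place a $K_{2,m}$ on its neighbours according to the labels. Every node of $G_X$ has load $2L_X$ with respect to these copies. By the girth condition, the copies that meet any $N_\rho(u)$ form a block tree. Take disjoint unions so that $G_A$ and $G_B$ have equal order.

By Lemma 7 and induction, all nodes of both graphs have the same colour in every round. For $m\in A$, only $G_A$ has two distinct nodes with exactly $m$ common neighbours. So the graphs differ at rank 2. Their degrees are $M^{O(1)}=t^{O(d)}$, which gives the bound on $\mathrm{wcol}_4$.

A subdivision of $K_{3,3}$ with paths of length at most $r$ lies within distance $3r$ of one node, and block trees are planar. Hence the graphs are $(r,3)$-free whenever $3r\le\rho$. This includes $r=4$. For each $r$ it covers all but finitely many pairs $(t,d)$, so the class of all these graphs is nowhere dense. ∎

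### A.4 Proofs for Dense Classes (Theorem 4.3)

*Proof of Theorem 4.3.* A subgraph-closed class that is not nowhere dense contains, for some $e\ge0$, every graph with each edge subdivided exactly $e$ times (Nešetřil & Ossona de Mendez, 2012; Dvořák et al., 2013).

Let $k=t+2$. For $\epsilon\in\{0,1\}$, take the following nodes:

- a pair $Q_i=\{(i,0),(i,1)\}$ for each $i\le k$;
- a copy $X$ of the even-weight vectors of $\mathbb F_2^k$;
- a copy $Y$ of the vectors whose weight has parity $\epsilon$;
- a node $z$ adjacent to all the others.

Join each vector $x$ to $(i,x_i)$ for all $i$. Subdivide every edge $e$ times to obtain $G_\epsilon\in\mathcal C$.

Before subdivision, two distinct nodes have equal neighbourhoods if and only if $\epsilon=0$. The original nodes are those of degree at least 3, and their adjacency is defined by paths with $e$ inner nodes of degree 2. So a first-order sentence depending only on $e$ distinguishes $G_0$ from $G_1$. They therefore differ at a rank $q$ that is independent of $t$ and $d$.

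Give each original node one of the *names* $Q_i,X,Y,z$. Name each subdividing node by the names of the ends of its edge and its position on that edge. Each name occurs equally often in $G_0$ and $G_1$. An even-weight vector $g$ acts by $x\mapsto x+g$ and $(i,b)\mapsto(i,b+g_i)$. These automorphisms are transitive on the nodes of each name.

Let $G_\epsilon^i$ be obtained by deleting all nodes whose names mention $Q_i$. Distances between the remaining nodes are unchanged, because a passage through $Q_i$ can be replaced by one through $z$. Flipping the $i$-th coordinate of the vectors in $Y$ gives a name-preserving isomorphism $G_0^i\to G_1^i$.

Now let $u\in G_0$ and $u'\in G_\epsilon$ have the same name, and fix a set of at most $t$ names. Each name mentions at most one index. Some index $i$ is therefore mentioned neither by this set nor by the name of $u$. Composing the maps above gives a name-preserving isomorphism $G_0^i\to G_\epsilon^i$ that sends $u$ to $u'$. It matches the subgraphs that use exactly the chosen names, together with their distances from $u$ and $u'$.

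Thus the multiset in Equation 1, with names as colours, depends only on the name of $u$. By induction, each $\chi_\ell$ is a function of the name, and $G_0\equiv_\ell G_1$ for all $\ell$. ∎

## B LIMITATIONS AND FUTURE WORK

Our results concern distinguishing power. The constant $c(p,q)$ given by the proof is very large, so Theorem 3.2 does not recommend practical values of $t$.

The upper bounds require subgraph types to record where each colour sits and which node is the centre. The sum pooling in the G3N implementation of Wang et al. is coarser, and we do not claim the upper bounds for it.

For subgraph-closed classes, bounded expansion is sufficient for every rank to be captured at a fixed level, and nowhere denseness is necessary but not sufficient. We have not located the exact boundary between the two. We also do not know whether order $n^{o(1)}$ fails on every subgraph-closed class that is not nowhere dense, since the construction for Theorem 4.3 gives only $t=\Omega(\log n)$.
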